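# Training Once for Downstream Fairness Is Equivalent to Agnostically Learning Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Globus-Harris et al. (2022) proposed training one multicalibrated regression function and post-processing it to solve many fairness-constrained classification problems over intersecting groups. Each such problem can be solved in polynomial time with an empirical risk minimization (ERM) oracle. We show that training once for all of them is equivalent to agnostically learning halfspaces with polynomial weights. The equivalence holds up to quasi-polynomial overhead, for algorithms that may be tailored to the marginal distribution.

The lower bound allows any trained object, calibrated or not, and a computationally unbounded post-processor with fresh labels. Under subexponential hardness of learning parity with noise, training once for $k$ groups takes time $2^{k^{\Omega(1)}}$, even with an exact ERM oracle. The same hardness holds for multi-class omniprediction with two actions. In contrast, polynomial time suffices if the model may be retrained $O(1/\varepsilon^2)$ times over an arbitrarily long sequence of tasks.

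## 1 Introduction

Suppose we have a model class $\mathcal H$ and $k$ intersecting groups $\mathcal G$. A user will later choose which groups to protect, which error rates to equalize, and how much disparity to tolerate. For any one choice, the reduction of Agarwal et al. (2018) finds a nearly optimal fair classifier in polynomial time, given an ERM oracle for $\mathcal H$. The oracle calls are the expensive step, and every user must repeat them.

Globus-Harris et al. (2022) asked whether these calls can be made once, before the task is known. They showed that a suitably multicalibrated regression function can be post-processed for each task, and argued that it costs about as much to train as a single fair model. However, one of their conditions is calibration with respect to linear threshold functions of the group memberships. Enforcing it requires a search over halfspaces, which an oracle for $\mathcal H$ need not provide.

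This condition is only sufficient. A weaker condition, a richer representation or a better post-processor might avoid the search. We show that none of them can.

### 1.1 Our Results in Context

Let $\mathrm{TO}(s)$ be the cost of training once when $k$, $\log|\mathcal H|$ and $1/\varepsilon$ are at most $s$. Let $\mathrm{HS}(n)$ be the cost of agnostically learning halfspaces when the dimension, total weight and inverse accuracy are at most $n$. Section 2 defines both.

**An Equivalence.** Theorems 1 and 3 show that
$$\mathrm{TO}(s)\le \mathrm{poly}\big(\mathrm{HS}(\mathrm{poly}(s))\big),\qquad \log \mathrm{HS}(n)=O\big(\log^3 \mathrm{TO}(\mathrm{poly}(n))\big).$$
The first inequality adapts known arguments. It produces a scalar regression function that can be post-processed without labels for any linear objective and constraints on the group confusion matrices.

The second inequality is our main result. It needs only classification error and false positive constraints, and it places no restriction on what the trainer outputs. The obstacle is purely computational, since polynomially many samples and oracle calls suffice when running time is unlimited.

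**Multi-Class Omniprediction.** The same reduction applies to unconstrained loss minimization with many outcomes and two actions (Theorem 4). Thus, under a standard cryptographic assumption, multi-class omniprediction has no efficient black-box reduction to loss minimization.

**Occasional Retraining.** Oracle calls can still be reused. If each answer may be checked on labeled data, a polynomial-time algorithm solves any sequence of tasks and returns to the oracle for only $O(1/\varepsilon^2)$ of them (Theorem 2).

### 1.2 Additional Related Work

For binary outcomes and no constraints, omniprediction is oracle-efficient (Gopalan et al., 2022, 2023; Okoroafor et al., 2025). Near-optimal sample bounds extend to tasks that concern one group at a time (Balakrishnan et al., 2025; Noarov and Roth, 2026). Hu et al. (2023) treat constraints on disjoint groups. Applying their method to intersecting groups has a cost exponential in $k$. Our result shows that a superpolynomial cost is inherent, assuming halfspace learning is hard.

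The closest lower bound is due to Gopalan, Hu and Rothblum (2024). They show that *auditing* a given predictor for decision calibration is as hard as agnostically learning halfspaces. This does not imply that omniprediction is hard. Indeed, Casacuberta et al. (2026) show that an omnipredictor need not even be accurate in expectation, and suggest that calibration-based methods may sacrifice efficiency. Our lower bound concerns the downstream guarantee itself. Rivkin, Okoroafor and Kim (2026) prove sample lower bounds for multi-class omniprediction with rich action sets, whereas ours is a time lower bound with two actions.

Our oracle model follows Hazan and Koren (2016). The proof uses several classical ideas:

- A halfspace is determined by its correlations with the coordinates (Chow, 1961).
- Sets with small overlaps give nearly independent bits (Nisan and Wigderson, 1994).
- An event that is not too rare can bias only a few such bits (Chang, 2002).
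- Distinguishers yield predictors (Yao, 1982; see also Vadhan, 2017, and Kothari and Livni, 2018).
- Mixed strategies can be sparsified (Lipton and Young, 1994).

### 1.3 Limitations

The lower bound is for methods that access $\mathcal H$ through oracles. It does not contradict the calibration theorems of Globus-Harris et al., and particular classes or distributions may be easy. It uses inverse-polynomial accuracy, with exponents we have not optimized. It also uses the user's freedom to choose which groups to constrain.

The equivalence is between nonuniform algorithms tailored to a marginal distribution, and it loses a cube in the exponent. We do not prove a polynomial equivalence. The hardness conclusions apply in particular to uniform, distribution-free algorithms.

## 2 Preliminaries

Labels and decisions lie in $\{\pm1\}$. We identify a randomized classifier with its mean $h:\mathcal X\to[-1,1]$, so $\mathrm{err}(h)=(1-\mathbb E[hy])/2$. We set $\mathrm{sgn}(0)=1$ and let $\mathrm{clip}$ denote projection onto $[-1,1]$. Logarithms are base two. A *program of cost $T$* is a randomized algorithm whose description length and running time are at most $T$.

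Fix a size parameter $s$ and put $\varepsilon=1/s$. Examples $(x,y)$ come from a distribution $\mathcal D$, with $x\in\mathcal X=\{0,1\}^s$. The first $k\le s$ bits of $x$ are the indicators $g(x)$ of the groups $g\in\mathcal G$, one of which is the whole population. Their joint law is the *group marginal*.

The class $\mathcal H$ consists of Boolean classifiers $h_\theta$ with *names* $\theta\in\{0,1\}^s$. An *evaluation oracle* returns $h_\theta(x)$. An *ERM oracle* takes any finite list of weighted points $(x_i,c_i)$ and returns a name that exactly maximizes $\sum_i c_ih_\theta(x_i)$.

**Definition 1 (Tasks).** A *statistic* is a function
$$\varphi(x,y)=\sum_{g\in\mathcal G}(A_g+B_gy)g(x),\qquad \sum_g(|A_g|+|B_g|)\le1 .$$
Write $\Phi(h)=\mathbb E[h(x)\varphi(x,y)]$. A *linear task* asks to maximize $\Phi_0(h)$ subject to $\Phi_j(h)\le\gamma_j$ for $j\in[J]$, where $\gamma_j\in[-1,1]$. It is *feasible* if some mixture in $\Delta\mathcal H$ meets the constraints, and $\mathrm{OPT}$ is then the best value of such a mixture. An *$\varepsilon$-solution* is any classifier with $\Phi_0\ge\mathrm{OPT}-\varepsilon$ and $\Phi_j\le\gamma_j+\varepsilon$ for all $j\in[J]$.

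With $\beta_g=\Pr[g=1\mid y=-1]$, the weighted false positive disparity of Globus-Harris et al. is
$$\begin{aligned}\mathrm{FP}_g(h)&=\Pr[g=1,y=-1]\big(\Pr[h=1\mid g=1,y=-1]-\Pr[h=1\mid y=-1]\big)\\&=\tfrac14\mathbb E[h\,(g-\beta_g)(1-y)].\end{aligned}$$
A *false positive task* $(\mathcal G',\gamma)$ asks to minimize error subject to $|\mathrm{FP}_g|\le\gamma$ for all $g\in\mathcal G'\subseteq\mathcal G$. This is a linear task with $\varphi_0=y/2$. False negative, error and statistical parity constraints also give linear tasks.

**Definition 2 (Training once).** A *scheme of cost $T$* has two stages.

1. The *trainer* is a program of cost $T$ with access to examples and both oracles. It does not see the task.
2. The *post-processor* is an arbitrary randomized map that outputs a classifier. It receives the trainer's output, the task, the distribution of $x$, and $T$ fresh labeled examples. It may request the full truth tables of $T$ hypotheses by name. It has no ERM oracle.

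The scheme *works* for a group marginal if it returns an $\varepsilon$-solution with probability at least $2/3$ for every $\mathcal D$ with that marginal, every $\mathcal H$, every ERM oracle for $\mathcal H$, and every feasible false positive task. Let $\mathrm{TO}(s)$ be the least $T\ge s$ such that every group marginal has a working scheme of cost $T$.

**Definition 3 (Learning halfspaces).** A *halfspace* on $\{\pm1\}^n$ is a function $m_a(z)=\mathrm{sgn}(a\cdot z)$, where $a\in\mathbb Z^n$ and $\|a\|_1\le n$ is odd. Given a marginal $\mu$, an *instance* is a pair $(\eta,a)$ with $\eta:\{\pm1\}^n\to[-1,1]$ and $\mathbb E_\mu[\eta\, m_a]\ge1/n$. Its examples are pairs $(z,y_0)$ with $z\sim\mu$ and $\mathbb E[y_0\mid z]=\eta(z)$.

Let $\mathrm{HS}(n)$ be the least $S\ge n$ with the following property. For every $\mu$, some program of cost $S$, given examples of any instance, outputs with probability at least $2/3$ a circuit $p:\{\pm1\}^n\to[-1,1]$ satisfying $\mathbb E_\mu[\eta\, p]\ge1/S$.

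**Remark.** Estimating the whole table of $\eta$ gives $\mathrm{HS}(n)\le2^{O(n)}$. By padding and distribution-specific boosting (Kalai and Kanade, 2009), this weak problem is polynomially equivalent to ordinary improper agnostic learning of polynomial-weight halfspaces under fixed marginals. Our proofs use only Definition 3.

## 3 The Structure of an Efficient Post-Processing

We first show that a halfspace learner is the only extra tool a trainer needs.

**Theorem 1.** *Let $S=\mathrm{HS}(2025s^3)$. For every group marginal, a trainer of cost $\mathrm{poly}(S)$ outputs, with probability at least $0.9$, a regression function $f$ with the following property. For each feasible linear task, Algorithm 1 finds an $\varepsilon$-solution with probability $1-\delta$. It uses $\mathrm{poly}(s,J,\log(1/\delta))$ time, unlabeled examples and evaluations of $f$. In particular, $\mathrm{TO}(s)\le\mathrm{poly}(S)$.*

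The argument follows Globus-Harris et al. (2022) and Gopalan et al. (2023). Put $\alpha=\varepsilon/15$, and let $f$ take values in the grid $\alpha\mathbb Z\cap[-1,1]$. Define
$$\mathrm{bias}_f(h)=\max_{g\in\mathcal G}\big|\mathbb E[h\,g\,(y-f)]\big|.$$
A *threshold rule* is a classifier $\mathrm{sgn}\,\varphi(x,f(x))$, where $\varphi$ is a statistic with coefficients in $\frac{\alpha}{2k}\mathbb Z$.

### 3.1 Computing the post-processed classifier

The algorithm may be given approximate statistics, provided that they change each $\Phi_j(h)$ by at most $\alpha$ for every $h$. For the fairness notions above, it suffices to use empirical base rates from $O(\log(2k)/\alpha^2)$ training examples.

**Algorithm 1.**

1. Let $\hat\Phi_j(h)$ be the average of $h(x)\varphi_j(x,f(x))$ over an unlabeled sample.
2. For each grid value $\gamma_0$, define the violations $v_0=\gamma_0-\hat\Phi_0$ and $v_j=\hat\Phi_j-\gamma_j$ for $j\in[J]$.
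3. Run Hedge on these violations for $O(\log(J+2)/\alpha^2)$ rounds, so that its average regret is at most $\alpha$. Respond to weights $\lambda$ with the threshold rule for $\lambda_0\varphi_0-\sum_{j\ge1}\lambda_j\varphi_j$, rounding coefficients toward zero.
4. Among the values $\gamma_0$ whose average response has all violations at most $8\alpha$, take the largest and output its average response. If there is none, output the constant $1$.

**Lemma 1.** *Suppose $\mathrm{bias}_f(h)\le3\alpha$ for all $h\in\mathcal H$, and fix a feasible task. With probability $1-\delta$ over a sample of size $\mathrm{poly}(s,\log((J+1)/\delta))$, the following holds: if the output $\pi$ has $\mathrm{bias}_f(\pi)\le3\alpha$, then it is an $\varepsilon$-solution.*

### 3.2 Beginning without a halfspace learner

Theorem 1 uses the halfspace learner to make every threshold rule unbiased in advance. We can instead repair a biased rule when a task first uses it, in the spirit of the lazy updates of Hardt and Rothblum (2010).

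**Theorem 2.** *There is an algorithm that, with probability $1-\delta$, returns $\varepsilon$-solutions to any adaptively chosen sequence of $Q$ feasible linear tasks. It uses $\mathrm{poly}(s,J,\log(Q/\delta))$ time and labeled examples per task. It makes $O(k/\varepsilon^2)$ ERM calls in total, during initial training and during at most $O(1/\varepsilon^2)$ of the tasks.*

The proofs are in Appendix B.1.

## 4 The Structure of a Hard Instance

**Theorem 3.** *There is a constant $C_0$ such that, for all sufficiently large $n$ and all $s\ge n^{C_0}$,*
$$\log\mathrm{HS}(n)=O\big(\log^3\mathrm{TO}(s)\big).$$

Together with Theorem 1, this gives the equivalence.

**Corollary 1.** *$\mathrm{TO}$ is quasi-polynomially bounded if and only if $\mathrm{HS}$ is. Likewise, $\mathrm{TO}(s)=2^{s^{o(1)}}$ if and only if $\mathrm{HS}(n)=2^{n^{o(1)}}$.*

In *learning parity with noise* (LPN), $z\in\{\pm1\}^n$ is uniform. Its label is a fixed, uniformly chosen parity of $z$, flipped with probability $1/4$. The *subexponential LPN assumption* says that, for some $c>0$ and all large $n$, no program of cost $2^{n^c}$ distinguishes such examples from randomly labeled ones with advantage $1/4$.

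**Corollary 2.** *Under the subexponential LPN assumption, $\mathrm{TO}(s)\ge2^{s^{\Omega(1)}}$.*

*Proof Sketch of Theorem 3.* We choose fairness constraints that force every good classifier to agree with a hidden halfspace on almost the whole population. On a small hidden subpopulation, the labels oppose this halfspace. One planted hypothesis $h^*$ spends its allowed disagreements exactly there. No post-processor can match it without its help (Lemma 2), so a successful trainer must make the oracle return $h^*$.

We surround $h^*$ with decoys that outperform it on any query chosen independently of it (Lemma 3). A query on which $h^*$ wins must therefore have learned something from the labels. We cannot test this event directly, because we do not know $h^*$. But the event inflates a low moment of the value of $h^*$ on the query. Each term of that moment is a computable quantity times a fixed unknown sign, so one term distinguishes real labels from random ones (Lemma 4). A minimax argument turns these distinguishers into a learner. The full proofs are in Appendix B.2.

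### 4.1 The population and the hypothesis class

Fix a marginal $\mu$ on $\{\pm1\}^n$ and a finitely supported prior $\nu$ on its instances. Set
$$r=2n^9+1,\qquad W=nr^2,\qquad \rho=\frac1{1000nW},\qquad P=\frac{49n^6}{\rho}.$$
Theorem 3 is immediate if $\mathrm{TO}(s)>2^n$. Otherwise round $\mathrm{TO}(s)$ up to $T=2^\ell$, so that $\ell\le n$, and set
$$q=2\ell,\qquad L=512(\ell+2),\qquad p_0=\tfrac14T^{-q},\qquad N=2T^4p_0^{-L}=2^{O(\ell^3)}.$$
All $o(1)$ terms are for $n\to\infty$, uniformly in $\mu$, $\nu$ and $T$.

**The population.** With probability $3/4$, a point is an *anchor* $(u,v)$. Here $u\in\{\pm1\}$ has mean $1/2$, $v$ is independent and uniform in $[1/\rho]$, and $\mathbb E[y\mid x]=u/2$.

With probability $1/4$, it is a *core point* $(u,z,\iota,\mathrm{tag}(u,z,\iota))$. Here $u$ is a uniform sign, $z\sim\mu$, and the *address* $\iota$ is uniform in $[r]^r$, all independently. The function $\mathrm{tag}$ is uniformly random with $2n$-bit values. A string with an incorrect tag or incorrect group bits is not a core point.

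**The groups.** On the core, let $\psi_j$ range over the $\pm1$-valued features
$$uz_i\quad\text{and}\quad uz_i\big(2\cdot\mathbf 1[\iota_l=l']-1\big),\qquad i\in[n],\ \ l,l'\in[r].$$
For each $j$ and each $v_0\in\{0,\dots,1/\rho\}$ there is a group $g_{j,v_0}$. Its signed indicator $2g_{j,v_0}-1$ equals $\psi_j$ on the core, $u$ on anchors with $v\le v_0$, and $-u$ on the other anchors. We add the whole population as a group. The group marginal depends only on $\mu$.

**Noisy halfspaces.** For $\sigma\in\{\pm1\}^{r\times r}$, let $b_\sigma(\iota)=\mathrm{sgn}\sum_l\sigma(l,\iota_l)$. On the core, define
$$\bar h_{a,\sigma}(x)=u\,m_a(z)\,b_\sigma(\iota).$$
To draw a *noisy halfspace* $\xi$, first draw $(\eta,a)\sim\nu$ and a uniform $\sigma$. Then, independently at each core point, let $\xi(x)$ be a fair coin with probability $\rho$, and $\bar h_{a,\sigma}(x)$ otherwise.

**The planted hypothesis and the labels.** Let $h^*$ be a noisy halfspace. From now on $(\eta,a,\sigma)$ are its parameters. Call a core point *informative* if $h^*$ used a coin there. At an informative point, the label is $y=-u\,b_\sigma(\iota)\,y_0$, where $y_0$ is a sign with mean $\eta(z)$. At the other core points, the label is a fair coin.

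**The decoys.** A *decoy* is a function $\mathrm{sgn}\big(\frac1L\sum_{l=1}^L\xi^{(l)}-\tau\big)$, where the $\xi^{(l)}$ are fresh independent noisy halfspaces and $\tau$ is uniform in $[-\frac18,\frac18]$. Draw independent decoys $d_1,\dots,d_N$. Let $\mathcal H_0$ contain every function obtained from a decoy by flipping at most $P$ core values, and put $\mathcal H=\mathcal H_0\cup\{h^*\}$. Outside the core, every hypothesis outputs the bit $u$ of its input.

A member of $\mathcal H_0$ is named by a decoy index and a list of points to flip; listed points outside the core are ignored. The name of $h^*$ is uniform among $4^n$ reserved names. All remaining names denote $d_1$.

The ERM oracle returns $h^*$ only when it is strictly better than all of $\mathcal H_0$. Otherwise, for each decoy, it flips the at most $P$ queried core points with the largest positive gains, and returns the best result. Ties are broken lexicographically.

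The number of groups and the lengths of points and names are at most $\mathrm{poly}(n)$. Choose $C_0$ so that $n^{C_0}$ exceeds all of them and also exceeds $100nk/\rho$.

### 4.2 From a trainer to a distinguisher

**Lemma 2 (The planted hypothesis is needed).** *There are a false positive task and a statistic with value $\Phi$, both determined by $(\mu,a,\sigma)$, with the following property. Let $\pi$ be the output of any procedure that is given $(\eta,a,\sigma)$, the tags, the decoys and $2T$ labeled examples. With probability $1-o(1)$:*

1. *$h^*$ satisfies the task's constraints, and $\pi$ is not an $\varepsilon$-solution;*
2. *$\Phi(h^*)-\Phi(\pi)\ge\rho/(10n)$.*

Call a sample *spread* if the addresses of any two core examples agree in fewer than $n$ positions. A sample of size $T$ fails to be spread with probability at most $T^2\binom rn r^{-n}\le4^n/n!=o(1)$. Call $c\in[-1,1]^m$ *flat* if at least $P$ of its entries have absolute value $1$.

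**Lemma 3 (The decoys dominate).** *Fix $m\le T$ spread core points, and view functions as vectors on them. Let $M(c)=(\mathbb E_\xi\langle c,\xi\rangle^q)^{1/q}$, where $\xi$ is a noisy halfspace. Every flat $c$ has $M(c)\ge7n^3$. With probability at least $1-T^{-q-2}$ over the decoys,*
$$\max_j\langle c,d_j\rangle\ge2M(c)\quad\text{for all flat } c\text{ simultaneously.}$$

For a deterministic program $\mathsf C$ that maps $T$ pairs $(z,y_0)$ to $[-1,1]$, let $\mathrm{adv}(\mathsf C,\eta)$ be its mean on examples with label mean $\eta$, minus its mean on examples with fair labels. In both cases $z\sim\mu$.

**Lemma 4 (A trainer yields a distinguisher).** *For every finitely supported prior $\nu$, some such program $\mathsf C$ of cost $2^{O(\ell^3)}$ satisfies*
$$\mathbb E_{(\eta,a)\sim\nu}|\mathrm{adv}(\mathsf C,\eta)|\ge\tfrac14T^{-q-1}.$$

## References

- Agarwal, Beygelzimer, Dudík, Langford, Wallach (2018). A reductions approach to fair classification. ICML.
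- Balakrishnan, Haghtalab, Hsu, Lee, Zhao (2025). Panprediction: Optimal predictions for any downstream task and loss. arXiv:2510.27638.
- Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos, Tankala (2026). Multigroup fairness and omniprediction: Separations and equivalences. arXiv:2610.07374.
- Chang (2002). A polynomial bound in Freiman's theorem. Duke Math. J.
- Chow (1961). On the characterization of threshold functions. FOCS.
- Globus-Harris, Gupta, Jung, Kearns, Morgenstern, Roth (2022). Multicalibrated regression for downstream fairness. arXiv:2209.07312.
- Gopalan, Hu, Kim, Reingold, Wieder (2023). Loss minimization through the lens of outcome indistinguishability. ITCS.
- Gopalan, Hu, Rothblum (2024). On computationally efficient multi-class calibration. arXiv:2402.07821.
- Gopalan, Kalai, Reingold, Sharan, Wieder (2022). Omnipredictors. ITCS.
- Hardt, Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. FOCS.
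- Hazan, Koren (2016). The computational power of optimization in online learning. STOC.
- Hébert-Johnson, Kim, Reingold, Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. ICML.
- Hu, Livni-Navon, Reingold, Yang (2023). Omnipredictors for constrained optimization. ICML.
- Kalai, Kanade (2009). Potential-based agnostic boosting. NeurIPS.
- Kalai, Klivans, Mansour, Servedio (2008). Agnostically learning halfspaces. SIAM J. Comput.
- Kothari, Livni (2018). Improper learning by refuting. ITCS.
- Lipton, Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. STOC.
- Nisan, Wigderson (1994). Hardness vs randomness. JCSS.
- Noarov, Roth (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- Okoroafor, Kleinberg, Kim (2025). Near-optimal algorithms for omniprediction. FOCS.
- Rivkin, Okoroafor, Kim (2026). The sample complexity of multi-class omniprediction. arXiv:2612.32399.
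- Vadhan (2017). On learning vs. refutation. COLT.
- Yao (1982). Theory and applications of trapdoor functions. FOCS.

## A Generalization to Multi-Class Omniprediction

Modify Definition 2 as follows. Examples are pairs $(x,Y)$ with $Y\in[s]$. A task is a loss function $\{\pm1\}\times[s]\to[0,1]$. A solution is a classifier whose expected loss is at most $\varepsilon$ above the best in $\mathcal H$. Let $\mathrm{OM}(s)\ge s$ be the least cost of a scheme that works for all distributions. Any oracle-based learner of two-action omnipredictors gives such a scheme.

**Theorem 4.** *Theorem 3 and Corollary 2 hold with $\mathrm{OM}$ in place of $\mathrm{TO}$.*

*Proof.* Use the construction of Section 4 with the outcome $Y=(g,g(x),y)$, where $g$ is a fresh uniformly random group. There are at most $4k\le s$ outcomes. Let $A_g,B_g$ be the coefficients of the statistic in Lemma 2. Give the decision $d\in\{\pm1\}$ the loss
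$$\tfrac12-\tfrac12\,d\,(A_g+B_gy)g(x).$$
The expected loss of $h$ is $\frac12-\Phi(h)/(2k)$. By part 2 of Lemma 2, any procedure described there has excess loss at least $\rho/(20nk)>\varepsilon$, with probability $1-o(1)$.

The proof of Lemma 4 uses the task only through the failure of such procedures. Moreover, $Y$ can be generated from $(x,y)$ and independent coins. The proofs of Lemma 4, Theorem 3 and Corollary 2 therefore apply unchanged. ∎

## B Expanded Proofs

### B.1 Proofs from Section 3

*Proof of Lemma 1.* Let $h^\circ\in\Delta\mathcal H$ be optimal. There are $(O(k/\alpha))^{2k}$ threshold rules. By Hoeffding's inequality, each $\hat\Phi_j$ is within $\alpha$ of its expectation on $h^\circ$ and on all threshold rules, and hence on mixtures of threshold rules.

Replacing $f(x)$ by $y$ changes this expectation by at most $\mathrm{bias}_f(h)$. Approximate statistics contribute another $\alpha$. So $|\hat\Phi_j-\Phi_j|\le5\alpha$ at $h^\circ$, and also at $\pi$ if $\mathrm{bias}_f(\pi)\le3\alpha$.

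Take the largest grid value $\gamma_0\le\mathrm{OPT}$. All violations of $h^\circ$ are then at most $5\alpha$. Rounding changes a statistic pointwise by at most $\alpha$, so each response minimizes $\sum_j\lambda_jv_j$ over all classifiers up to $2\alpha$. By the regret bound, all violations of the average response are at most $8\alpha$.

The algorithm therefore selects a target of at least $\mathrm{OPT}-\alpha$. It follows that $\Phi_0(\pi)\ge\mathrm{OPT}-14\alpha$ and $\Phi_j(\pi)\le\gamma_j+13\alpha$. ∎

*Proof of Theorem 1.* We use the potential argument of Hébert-Johnson et al. (2018). Maintain $F:\mathcal X\to[-1,1]$, initially zero, and let $f$ be $F$ rounded to the grid. If $c:\mathcal X\to[-1,1]$ satisfies $\mathbb E[c\,(y-F)]\ge\kappa$, the *patch* $F\leftarrow\mathrm{clip}(F+\kappa c)$ lowers $\mathbb E(y-F)^2$ by at least $\kappa^2$. This potential starts at $1$.

Run the following two checks on fresh samples, restarting after every patch. Stop when both pass.

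*Check A.* For each group and each sign, call the ERM oracle with weights $\pm g(x)(y-F(x))$. Use enough examples that all empirical averages are accurate to $\alpha/2$, uniformly over $\mathcal H$. If a returned $h$ has empirical average at least $3\alpha/2$, patch with $c=\pm gh$ and $\kappa=\alpha$. If the check passes, then $|\mathbb E[hg(y-F)]|\le2\alpha$ for all $g$ and $h\in\mathcal H$, so $\mathrm{bias}_f(h)\le3\alpha$.

*Check B.* Let $n=9s/\alpha^2=2025s^3$. Let $z(x)$ list the signs $2g(x)-1$, padded with ones to length $n$. Its law is fixed by the group marginal. For each group $g$ and grid value $v$, run the halfspace learner for this law on $z(x)$, with a random label of mean
$$\tfrac12\, g(x)\,\mathbf 1[f(x)=v]\,(y-F(x)).$$
Repeat to amplify the success probability, and estimate the correlation of each output $p$ to within $1/(4S)$. If an estimate is at least $3/(4S)$, patch with $c=g\,\mathbf 1[f=v]\,p(z)$ and $\kappa=1/S$.

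Halfspaces are closed under negation. So if Check B passes, then for all $a,g,v$,
$$\big|\mathbb E[m_a(z)\,g\,\mathbf 1[f=v]\,(y-F)]\big|\le2/n.$$
On the set $\{f=v\}$, a threshold rule equals $\mathrm{sgn}(1+4\sum_gc_gg(x))$ for integers $c_g$ with $\sum_g|c_g|\le2k/\alpha^2$. This is a halfspace in $z$ of odd total weight at most $1+8k/\alpha^2\le n$. Summing over the at most $3/\alpha$ grid values shows that every threshold rule has bias at most $6/(\alpha n)+\alpha\le3\alpha$. The same holds for mixtures, so Lemma 1 applies.

There are at most $\alpha^{-2}+S^2$ patches. Polynomially many examples make all checks correct with probability at least $0.9$, and $F$ is evaluated by replaying its patches. ∎

If we use exhaustive search as the halfspace learner, it attains correlation $1/(2n)$ from $\mathrm{poly}(n)$ examples. The same proof then uses only $\mathrm{poly}(s)$ examples and oracle calls, as claimed in Section 1.1.

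*Proof of Theorem 2.* Run Check A until it passes. For each task, compute $\pi$ with Algorithm 1. Estimate each $\mathbb E[\pi g(y-F)]$ to within $\alpha/2$ on fresh examples.

If all estimates have absolute value below $3\alpha/2$, then $\mathrm{bias}_f(\pi)\le3\alpha$, and we return $\pi$, which is correct by Lemma 1. Otherwise patch with $c=\pm\pi g$ and $\kappa=\alpha$, run Check A until it passes, and retry the task.

There are at most $\alpha^{-2}$ patches over the whole sequence. Check A runs once initially and once per patch, and each run makes at most $2k$ ERM calls. A union bound over all estimates completes the proof. ∎

### B.2 Proofs from Section 4

*Proof of Lemma 2.* Let $\bar h$ equal $\bar h_{a,\sigma}$ on the core and $u$ on the anchors. On the core, $\bar h$ is the sign of
$$t(x)=u\,(a\cdot z)\sum_l\sigma(l,\iota_l)=\sum_jw_j\psi_j(x),\qquad \|w\|_1\le W.$$
Both $a\cdot z$ and the sum over $l$ are odd integers, so $|t|\ge1$.

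**The task.** Let $\mathbb E_0$ denote expectation when all core labels are replaced by fair coins, and put
$$\Lambda_g(h)=\mathbb E_0[h\,(2g-1)(1-y)].$$
For $g=g_{j,v_0}$ we have $\Lambda_g(1)=0$. This is because $\psi_j$ has mean zero on the core, and $u(1-u/2)$ has mean zero on the anchors. Also,
$$\Lambda_g(\bar h)=\mathbb E[\bar h\,\psi_j\mathbf 1_{\rm core}]+\tfrac9{16}(2\rho v_0-1).$$
The first term lies in $[-\frac14,\frac14]$. So for each $j$ we can choose $v_0$ with $|\Lambda_g(\bar h)|\le\rho$. Call the resulting group $g_j$. The task is $\mathcal G'=\{g_j\}_j$ with $\gamma=\rho$.

**Concentration.** Put $\zeta=\rho/(100n)$ and $\eta'(x)=-u\,b_\sigma(\iota)\,\eta(z)$. We claim that, with probability $1-o(1)$, the informative points have total mass at most $\rho$, and
$$\mathbb E[h^*y\,\mathbf 1_{\rm core}]\ge-\zeta,\qquad \mathbb E[\pi y\,\mathbf 1_{\rm core}]\le\rho\,\mathbb E[\pi\eta'\mathbf 1_{\rm core}]+\zeta .$$

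Each core point has mass at most $r^{-r}$. Given $(\eta,a,\sigma)$, the informative mass and $\mathbb E[h^*y\mathbf 1_{\rm core}]$ are sums of independent terms. Their means are $\rho/4$ and $0$, and their variances are at most $r^{-r}$. Chebyshev's inequality gives the first two claims.

For the last claim, condition on the procedure's inputs and coins, which fixes $\pi$. The unsampled core points are still independently informative with probability $\rho$. The sampled core points have total mass at most $2Tr^{-r}$. Chebyshev's inequality applies again. Assume all three events from now on.

**Accuracy.** Let $\Delta_{\rm c}=\mathbb E[|\bar h-\pi|\mathbf 1_{\rm core}]$ and $\Delta_{\rm a}=\mathbb E[|\bar h-\pi|\mathbf 1_{\rm anchor}]$. Since $\mathbb E[\bar h\eta'\mathbf 1_{\rm core}]=-\frac14\mathbb E_\mu[\eta\,m_a]\le-\frac1{4n}$,
$$\mathbb E[h^*y]\ge\tfrac38-\zeta,\qquad \mathbb E[\pi y]\le\tfrac38-\tfrac12\Delta_{\rm a}-\tfrac{\rho}{4n}+\rho\Delta_{\rm c}+\zeta.$$
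Put $\Lambda=\sum_jw_j\Lambda_{g_j}$. On the core, $(\bar h-\pi)t\ge|\bar h-\pi|$. Therefore
$$\Lambda(\bar h)-\Lambda(\pi)\ge\Delta_{\rm c}-2W\Delta_{\rm a}.$$
Since $2W\rho\le\frac12$, these inequalities combine to give
$$\mathbb E[h^*y]-\mathbb E[\pi y]\ \ge\ \frac{\rho}{4n}-2\zeta-\rho\big(\Lambda(\bar h)-\Lambda(\pi)\big).\tag{1}$$

**Part 1.** For any $h$ and $g\in\mathcal G'$,
$$8\,\mathrm{FP}_g(h)=\mathbb E[h(2g-1)(1-y)]-(2\beta_g-1)\,\mathbb E[h(1-y)].$$
The first term is within $\rho$ of $\Lambda_g(h)$, because the label means differ only at informative points. The second has absolute value at most
$$|2\beta_g-1|\,\mathbb E[1-y]=|\mathbb E[(2g-1)(1-y)]|\le\rho,$$
where we used $\Lambda_g(1)=0$. Thus $|8\,\mathrm{FP}_g(h)-\Lambda_g(h)|\le2\rho$.

We also have $|\Lambda_g(h^*)-\Lambda_g(\bar h)|\le2\rho$. Hence $|8\,\mathrm{FP}_g(h^*)|\le5\rho$, and $h^*$ satisfies the constraints.

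Suppose $\pi$ satisfies the constraints up to $\varepsilon\le\rho$. Then $|\Lambda_g(\pi)|\le18\rho$ for all $g\in\mathcal G'$, so $\Lambda(\bar h)-\Lambda(\pi)\le19W\rho$. By (1),
$$\mathbb E[h^*y]-\mathbb E[\pi y]\ge(0.25-0.02-0.019)\rho/n>2\varepsilon.$$
So $\mathrm{err}(\pi)>\mathrm{err}(h^*)+\varepsilon$, and $\pi$ is not an $\varepsilon$-solution.

**Part 2.** Define $\varphi$ by
$$2\varphi=y+\rho(1-y)\sum_jw_j(2g_j-1).$$
This is a statistic because $1+6W\rho\le2$. For every $h$, the value $2\Phi(h)$ is within $W\rho^2$ of $\mathbb E[hy]+\rho\Lambda(h)$. Moreover, $\Lambda(h^*)\ge\Lambda(\bar h)-2W\rho$. By (1),
$$2\Phi(h^*)-2\Phi(\pi)\ge\frac\rho{4n}-2\zeta-4W\rho^2\ge\frac\rho{5n}.\qquad∎$$

*Proof of Lemma 3.* Fix a flat $c$ and write $M=M(c)$. Given the parameters of $\xi$, its coordinates are independent, each with variance at least $\rho$. Hence
$$M\ge(\mathbb E\langle c,\xi\rangle^2)^{1/2}\ge\sqrt{\rho P}=7n^3.$$

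Let $E$ be the event $\langle c,\xi\rangle\ge M/2$. The law of $\xi$ is symmetric, as we see by negating $\sigma$ and the coins. Since $|\langle c,\xi\rangle|\le T$, we get $M^q\le(M/2)^q+2T^q\Pr[E]$. So $\Pr[E]\ge p_0$.

**Conditioning on $E$ biases few coordinates.** Put $e_i=\mathbb E[\xi_i\mid E]$. We claim that fewer than $n^3$ indices have $|e_i|>1/16$. If not, take a set $B$ of exactly $n^3$ such indices, and let
$$X=n^{-3}\sum_{i\in B}\mathrm{sgn}(e_i)\,\xi_i.$$
Then $X\le1$ and $\mathbb E[X\mid E]>1/16$. This gives $\Pr[X\ge1/32]\ge p_0/32\ge2^{-2n^2-7}$.

To bound the same probability from above, call an entry of the sign matrix of $\xi$ *shared* if at least two points of $B$ read it. The points are spread, so each reads at most $n^4$ shared entries. Condition on the weight vector of $\xi$ and on the shared entries. The variables $\xi_i$, for $i\in B$, are now independent.

Each point still reads at least $r-n^4$ private uniform signs. The absolute conditional mean of $\xi_i$ is at most the probability that their sum lies in $[-n^4,n^4]$. This probability is $O(n^4/\sqrt r)$, which is at most $1/64$ for large $n$. Hoeffding's inequality gives $\Pr[X\ge1/32]\le\exp(-n^3/8192)$, a contradiction for large $n$.

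**A decoy amplifies the correlation.** With probability at least $p_0^L$, all $L$ constituents of a decoy $d$ lie in $E$. Condition on this, and let $\bar\xi$ be their average. Then $\langle c,\bar\xi\rangle\ge M/2$.

The constituents remain independent. By Hoeffding's inequality, $\|\bar\xi-e\|_\infty\le1/16$ except with probability $2Te^{-L/512}\le1/2$. In that case, fewer than $n^3$ coordinates have $|\bar\xi_i|>1/8$. Averaging over the threshold gives
$$\mathbb E_\tau\langle c,d\rangle=\sum_ic_i\,\mathrm{clip}(8\bar\xi_i)\ge4M-7n^3\ge3M.$$
Since $\langle c,d\rangle\le T$, we have $\Pr_\tau[\langle c,d\rangle\ge2M]\ge M/T\ge1/T$. Unconditionally,
$$\Pr[\langle c,d\rangle\ge2M]\ge\frac{p_0^L}{2T}=\frac{T^3}{N}.$$

**All flat vectors at once.** Each set $\{d\in\{\pm1\}^m:\langle c,d\rangle\ge2M(c)\}$ is cut from the cube by an affine halfspace. By Sauer's lemma, there are at most $2^{(T+1)^2}$ such sets. The $N$ decoys miss any one of them with probability at most $e^{-T^3}$. Finally, $2^{(T+1)^2}e^{-T^3}\le T^{-q-2}$ for large $n$. ∎

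*Proof of Lemma 4.* Take a scheme of cost $T$ for the group marginal of Section 4.1, and run it on the task of Lemma 2. Draw the trainer's examples $(x_1,y_1),\dots,(x_T,y_T)$ in advance.

**A simulated run.** Run the scheme again with the same examples and coins, but with three changes:

- The ERM oracle ignores $h^*$.
- The name of $h^*$ denotes $d_1$.
- The trainer's oracles treat every point outside its sample as a non-core point.

The two runs coincide unless one of the following happens in the simulated run:

- (a) The trainer submits a core point outside its sample.
- (b) Either stage submits the name of $h^*$.
- (c) On some ERM query, restricted to the sampled core points, $h^*$ is strictly better than all of $\mathcal H_0$.

The unsampled tags are independent of the simulated trainer's view. The name of $h^*$ is independent of the whole simulated run. So (a) and (b) have total probability at most $3T4^{-n}=o(1)$.

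The real run succeeds with probability at least $2/3-o(1)$. The simulated run is a procedure covered by Lemma 2, so it succeeds with probability $o(1)$. Thus (c) has probability at least $2/3-o(1)$.

**Flattening a query.** Let $c$ list the total weight that a query puts on each sampled core point. Let $\lambda$ be the $P$-th largest value of $|c_i|$, taken to be zero if there are fewer than $P$ points. If $\lambda=0$, some member of $\mathcal H_0$ attains $\|c\|_1$, so $h^*$ cannot be strictly better.

Otherwise $c^\flat=\mathrm{clip}(c/\lambda)$ is flat, and $c^\sharp=c-\lambda c^\flat$ has fewer than $P$ nonzero entries. Changing $d_j$ to $\mathrm{sgn}(c_i)$ on those entries gives a member of $\mathcal H_0$ with value at least $\lambda\langle c^\flat,d_j\rangle+\|c^\sharp\|_1$. The value of $h^*$ is at most $\lambda\langle c^\flat,h^*\rangle+\|c^\sharp\|_1$. So if $h^*$ is strictly better, then
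$$\langle c^\flat,h^*\rangle>\max_j\langle c^\flat,d_j\rangle.\tag{2}$$

**A moment that detects the labels.** Let $c^t$ be the flattened $t$-th query, indexed by sample positions and set to zero at anchors. Put $c^t=0$ if there is no $t$-th query, if its $\lambda$ is zero, or if the sample is not spread. Define
$$V_t=\max\Big\{1,\ \max_j\langle c^t,d_j\rangle\Big\},\qquad Z=\sum_{t=1}^T\left(\frac{\langle c^t,h^*\rangle}{V_t}\right)^q .$$
Every term is nonnegative because $q$ is even. Suppose that (c) occurs, the sample is spread, and the event of Lemma 3 holds. Then (2) gives $Z\ge1$. Hence $\mathbb E Z\ge1/2$ for large $n$.

Now consider the *null experiment*, in which each $y_0$ is replaced by a fair coin. All core labels are then fair coins, independent of $h^*$. The sampled points are also independent of $h^*$, because every instance has the same marginal $\mu$. So, given the sample, the decoys and the trainer's coins, $h^*$ is distributed as a fresh noisy halfspace.

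On the event of Lemma 3, each term of $Z$ therefore has conditional mean at most $2^{-q}$. We always have $Z\le T^{q+1}$. It follows that
$$\mathbb E_{\rm null}Z\le T2^{-q}+T^{q+1}T^{-q-2}=2/T\le1/4.$$

**Removing the unknown halfspace.** Expand
$$Z=\sum_{t\in[T]}\ \sum_{I\in[T]^q}C_{t,I}\prod_{l=1}^qh^*(x_{I_l}),\qquad C_{t,I}=V_t^{-q}\prod_{l=1}^qc^t_{I_l}\in[-1,1].$$
The core points of a spread sample are distinct, and $Z=0$ on other samples. We may therefore draw tags and noise independently for each sample position. Let $\omega$ consist of:

- the trainer's coins, the matrix $\sigma$, and the parameters of all decoys;
- which examples are anchors, and those examples in full;
- for each core example, its $u$, its address, its tag, and the noise of every noisy halfspace there, including whether the example is informative;
- for each non-informative core example, its $z$ and its label.

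Then $\omega$ is independent of $(\eta,a)$ and has the same law in both experiments. The only remaining data are the pairs $(z,y_0)$ at informative positions. Given $\omega$ and $(\eta,a)$, these are independent examples of the instance, with fair labels in the null experiment.

The product $\prod_lh^*(x_{I_l})$ does not depend on these pairs. At an informative position, $h^*$ is a coin recorded in $\omega$. At any other position, its value is determined by $\omega$ and $a$. So, given $\omega$ and $a$, the product is the same fixed sign in both experiments.

For fixed $\omega$, a deterministic program $\mathsf C_{t,I,\omega}$ computes $C_{t,I}$ from the pairs, without knowing $a$ or $\eta$. It reconstructs the sample, evaluates the decoys on it, and runs the simulated trainer. It ignores surplus pairs and stores each decoy threshold as the integer $\lceil L\tau\rceil$. Its cost is $\mathrm{poly}(N,T)=2^{O(\ell^3)}$. We conclude that
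$$\tfrac14\le\mathbb EZ-\mathbb E_{\rm null}Z\le\sum_{t,I}\mathbb E_\omega\,\mathbb E_{(\eta,a)\sim\nu}|\mathrm{adv}(\mathsf C_{t,I,\omega},\eta)|.$$
There are $T^{q+1}$ terms, so some choice of $(t,I,\omega)$ gives the required program. ∎

*Proof of Theorem 3.* We turn the distinguishers of Lemma 4 into one learner for $\mu$.

**From distinguishing to predicting.** Given $\mathsf C$, draw $T$ examples and a uniform index $i\in[T]$. Replace the labels after position $i$ by fair coins. Define
$$p(z)=\tfrac12\big(\mathsf C(\dots,(z,1),\dots)-\mathsf C(\dots,(z,-1),\dots)\big),$$
where the displayed pair replaces the $i$-th example. For each $i$, the mean of $\mathbb E_\mu[\eta\,p]$ is the change in the mean of $\mathsf C$ when the $i$-th label goes from fair to real. These changes telescope, so the overall mean is $\mathrm{adv}(\mathsf C,\eta)/T$.

Define the *payoff* of $\mathsf C$ on an instance to be the mean of $|\mathbb E_\mu[\eta\,p]|$. By Lemma 4, against every finitely supported prior, some program has expected payoff at least $\delta=\frac14T^{-q-2}$.

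**Removing the prior.** The cost bound in Lemma 4 does not depend on $\nu$, and only finitely many programs meet it. By the minimax theorem, for every finite set of instances, some distribution on these programs has payoff at least $\delta$ on each of them. By compactness, a single distribution does so on all instances.

**Sparsifying the distribution.** Replace $|\mathbb E_\mu[\eta\,p]|$ by the absolute empirical correlation on $64/\delta^2$ further examples. This changes every payoff by at most $\delta/8$. The new quantity lies in $[0,1]$. It depends only on $\mathsf C$ and on a string of $\mathrm{poly}(T,1/\delta)$ bits, which lists all examples and coins.

Sample $\mathrm{poly}(T,1/\delta)$ programs from the distribution. By Hoeffding's inequality and a union bound over all such strings, some sampled list has an average within $\delta/8$ of the distribution's average on every string. A uniformly random member of this list has payoff at least $\delta-3\delta/8\ge\delta/2$ on every instance.

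**The learner.** Hardwire the list. A predictor built from a random member has absolute correlation at least $\delta/4$ with probability at least $\delta/4$. Build $O(1/\delta)$ independent predictors and estimate their correlations to within $\delta/16$. Output the best one, negated if necessary.

With probability at least $2/3$, its correlation is at least $\delta/8$. Both $8/\delta$ and the total cost are $2^{O(\ell^3)}$, uniformly in $\mu$. Hence $\log\mathrm{HS}(n)=O(\ell^3)$. ∎

*Proof of Corollary 2.* We use the reduction of Kalai et al. (2008). For odd $j$, the parity and the majority of $j$ uniform signs have absolute correlation
$$2^{1-j}\binom{j-1}{(j-1)/2}\ge\frac1{2\sqrt j}.$$
With probability $1/2$, the secret parity has odd size. The LPN labels then have correlation at least $1/(4\sqrt n)\ge1/n$ with a halfspace, so they form an instance of Definition 3.

Let $S=\mathrm{HS}(n)$. Run the learner for the uniform marginal, and accept if its output has empirical correlation at least $1/(2S)$ on $O(S^2)$ fresh examples. This test accepts LPN examples with probability at least $0.3$, and random labels with probability at most $0.01$. It has cost $\mathrm{poly}(S)$, so the assumption gives $\log S=\Omega(n^c)$.

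Taking $n=\lfloor s^{1/C_0}\rfloor$ in Theorem 3 yields $\log\mathrm{TO}(s)=\Omega\big(s^{c/(3C_0)}\big)$. ∎
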